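# One Match Suffices: A Short Proof That Self-Play Misses the Global Nash Equilibrium in Mixed Cooperative-Competitive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play (SP) trains a team against a copy of itself while each member updates on its own. Xu, Liang, Yu, Wang and Wu exhibited a game between two teams of $N$ agents in which every preference-preserving SP algorithm misses the global Nash equilibrium (NE) with probability $1-\exp(-\Omega(N))$. Their proof expands both Q-functions of an agent and then applies a concentration argument. We give a proof that needs neither step. By antisymmetry, the difference of the two Q-values equals the payoff of a single match, which can be read off the rules. Markov's inequality handles random initialization. We recover the original threshold with an explicit failure probability, on a parameter range that is wider than the original argument allows and is asymptotically the widest possible.

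## 1 Introduction

Self-play is a standard way to train agents for competitive games. When each side is a team, however, learning can stall at a policy that no single member can improve, although the team could improve it by moving together. Xu et al. [1] made this precise with a two-action game. Their main theorem [1, Theorem 4.1] says that a broad class of SP algorithms fails in this game from all but an exponentially small fraction of initializations. This result motivates their algorithm, Fictitious Cross-Play.

The original proof computes each Q-function against an arbitrary opponent, tracking all exceptional outcomes and their overlaps. Only afterwards does it use the fact that the opponent is a copy of the learner.

In this work, we use that fact first. An agent's advantage from action $0$ over action $1$ is then the payoff of one match: its team with the agent fixed to $0$, against the same team with the agent fixed to $1$. In this match the second team never plays the exceptional all-zero action, so no overlaps arise.

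The resulting proof consists of one identity, one induction and one application of Markov's inequality. The identity also shows what the informal assumption $\epsilon\ll C\ll N$ of [1] has to mean, and it gives a short proof of a corrected form of their second theorem.

## 2 Related Work

The game, the class of algorithms and the main theorem are due to Xu et al. [1], whose proof is the only earlier one we know. We keep their induction over time and, for fixed opponents, their comparison of two trajectories. Kalogiannis et al. [2] study the non-convergence of gradient-based methods in two-team zero-sum games. Liu et al. [3] give another equilibrium that a cooperating team can exploit and develop algorithms based on team correlation. Giannou et al. [4] prove that strict equilibria are locally attracting under regularized learning, but this does not give the explicit region needed here.

Our key step uses an elementary known fact: in a symmetric zero-sum game with two strategies, the gain from switching does not depend on the opponent. This property is called *equal gains from switching* in evolutionary game theory [5]. See Duersch et al. [6] for separability in symmetric zero-sum games. Our contribution is to apply it to two mixed *team* policies. The proofs below use no result from these papers.

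## 3 Preliminary

### 3.1 Normal-Form Games

Two teams of $N\ge2$ agents choose joint actions $x,y\in\{0,1\}^N$. Each member of the first team receives $U(x,y)$, and each member of the second receives $-U(x,y)$. We extend $U$ bilinearly to distributions. We write $|x|=\sum_i x_i$, and $\mathbf0,\mathbf1$ for the two constant joint actions. A pair of team policies is a *global NE* if neither team gains from a joint deviation.

A team policy $\pi$ is a product distribution. We set
$$p_i=\pi_i(0),\qquad q_i=\pi_{-i}(\mathbf0)=\prod_{j\ne i}p_j .$$
Inequalities between vectors $p=(p_1,\dots,p_N)$ are coordinatewise.

### 3.2 Self-play

At time $t$, the learning policy $\pi^t$ faces an opponent $\mu^t$. As in [1, Section 4], self-play means $\mu^t=\pi^t$. Updates may depend on the whole history.

## 4 The Motivating Example

The game of [1] is defined by $U(x,y)=-U(y,x)$ and
$$
\begin{aligned}
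U(\mathbf0,\mathbf1)&=C,\\
U(\mathbf0,y)&=\epsilon|y| &&(y\ne\mathbf1),\\
U(x,y)&=|x|-|y| &&(x,y\ne\mathbf0).
\end{aligned}
$$
Throughout, $0<\epsilon\le C\le N$ and
$$K=N+1+2C+\epsilon .$$
Since $\mathbf0$ strictly beats every other joint action, $(\mathbf0,\mathbf0)$ is the only global NE.

**Definition 1 (Q-function and gap).** Let $Q_i^t(a)=U\big((a,\pi^t_{-i}),\mu^t\big)$. The *gap* of agent $i$ is $\Delta_i^t=Q_i^t(0)-Q_i^t(1)$.

### 4.1 Self-play and Its Variants

The odds $p_i/(1-p_i)$ increase with $p_i$, so for two actions the definition in [1] takes the following form.

**Definition 2 (Preference preservation).** An algorithm preserves preferences if, for all $i$ and $t$:

- **(P1)** If $\Delta_i^s\le0$ for all $s\le t$, then $p_i^{t+1}\le p_i^t$. If $\Delta_i^s\ge0$ for all $s\le t$, then $p_i^{t+1}\ge p_i^t$.
- **(P2)** $p_i^{t+1}=f_i^t(p_i^t,\Delta_i^0,\dots,\Delta_i^t)$ for a function $f_i^t$ that is non-decreasing in each argument.

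Xu et al. assume $\epsilon\ll C\ll N$ without quantifying it. Their proof multiplies an inequality by $C-N\epsilon$, so it presupposes $N\epsilon\le C$. We need only
$$N\epsilon\le C\qquad\text{or}\qquad(1+\epsilon)\ln K\le N+C. \tag{H}$$
The second alternative holds, for example, whenever $\epsilon\le1$ and $N\ge4$. It also holds for any fixed $\epsilon$ and $C$ once $N$ is large.

**Theorem 1** (Theorem 4.1 of [1]). *Run any preference-preserving algorithm in self-play.*

*(a) Assume (H). If*
$$\pi^0_{-i}(\mathbf0)\le\frac1{N+1+2C+\epsilon}\quad\text{for all } i, \tag{1}$$
*then $\pi^t(\mathbf0)\le1/K$ for all $t$. Hence neither the policy nor its time average converges to the global NE.*

*(b) Let $p_1^0,\dots,p_N^0$ be independent with means at most a constant $\rho<1$. (Uniform initialization has $\rho=1/2$.) With probability at least*
$$1-N(K+N\epsilon)\rho^{N-1}=1-\exp(-\Omega(N)),$$
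*both (1) and the conclusion of (a) hold. This part does not require (H).*

Some condition like (H) is necessary in part (a).

**Proposition 2.** *Fix $\delta>0$, and let $C=o(N)$ and $(1+\delta)N/\ln N\le\epsilon\le C$. For all large $N$, there is a preference-preserving algorithm that converges in self-play to the global NE from an initialization satisfying (1).*

In contrast, (H) holds for large $N$ whenever $\epsilon\le(1-\delta)N/\ln N$. So for $C=o(N)$, the range of $\epsilon$ in Theorem 1(a) is optimal up to a factor $1+o(1)$. Both proofs are in Appendix A.

### 4.2 Playing Against a Fixed Opponent

Theorem 4.2 of [1] asserts that a fixed opponent $\mu\in\{\mathbf0,\mathbf1\}$ strictly enlarges the set of initializations that lead to $\mathbf0$. This needs a further hypothesis, because the algorithm that never moves satisfies (P1) and (P2). We add a progress condition, which holds for multiplicative weights with a constant step size:

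- **(P3)** If $p_i^0>0$ and $\inf_t\Delta_i^t>0$, then $p_i^t\to1$.

**Definition 3 (Good initialization).** Let $S_{\rm SP}$ be the set of $p^0\in(0,1]^N$ from which $\pi^t\to\mathbf0$ in self-play. Let $S_\mu$ be the corresponding set against the fixed opponent $\mu$.

**Theorem 3.** *If $N\epsilon\le C$ and the algorithm satisfies (P1)–(P3), then $S_{\rm SP}\subsetneq S_{\mathbf1}\subseteq S_{\mathbf0}$.*

This result is also proved in Appendix A. Theorem 1 does not depend on it.

## 5 Method

### 5.1 Reduction to a Single Match

Fix an agent and the policies of its teammates. The agent's two actions produce two team policies, $\alpha$ and $\beta$. In self-play the opponent is itself a mixture of $\alpha$ and $\beta$, so the agent faces the $2\times2$ game
$$\begin{pmatrix}0&u\\-u&0\end{pmatrix},\qquad u=U(\alpha,\beta).$$
The rows differ by $u$ in both columns, so the gap is $u$. Under the ordinary payoff $|x|-|y|$, the policy $\alpha$ loses to $\beta$ by exactly $1$ on average. It can recover this loss only when all the teammates play $0$, which has probability $q_i$. When every $q_i$ is small, no agent moves toward $0$, and so every $q_i$ stays small.

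### 5.2 Connections to the Original Proof

| Step | Proof in [1] | Present proof |
|---|---|---|
| Gap | Expands both Q-functions by inclusion–exclusion and subtracts | Evaluates one match |
| Sign of the gap when $N\epsilon\le C$ | Bounds an expression in five policy statistics term by term | Uses $\lvert y\rvert\le N$ and $U(\mathbf0,y)\le C$ |
| Dynamics | Induction over time | The same induction |
| Random initialization | AM–GM, a Chernoff bound, a limit in $N$ and a union bound | Markov's inequality, valid for every $N$ |

## 6 Conclusion

We gave a short proof that preference-preserving self-play misses the global NE in the game of Xu et al. The proof keeps their threshold, makes the failure probability explicit and identifies the admissible parameters asymptotically. The reduction to a single match uses only antisymmetry and the fact that the agent has two actions, so it applies to any team game with these two properties.

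## References

[1] Z. Xu, Y. Liang, C. Yu, Y. Wang and Y. Wu. Fictitious Cross-Play: Learning Global Nash Equilibrium in Mixed Cooperative-Competitive Games. *AAMAS*, 2023. arXiv:2310.03354.

[2] F. Kalogiannis, I. Panageas and E.-V. Vlatakis-Gkaragkounis. Towards convergence to Nash equilibria in two-team zero-sum games. arXiv:2111.04178.

[3] N. Liu, M. Wang, Y. Zhang, Y. Yang, B. An and Y. Wen. Leveraging Team Correlation for Approximating Equilibrium in Two-Team Zero-Sum Games. arXiv:2403.00255.

[4] A. Giannou, E.-V. Vlatakis-Gkaragkounis and P. Mertikopoulos. Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. arXiv:2101.04667.

[5] M. Nowak and K. Sigmund. The evolution of stochastic strategies in the prisoner's dilemma. *Acta Applicandae Mathematicae* 20:247–265, 1990.

[6] P. Duersch, J. Oechssler and B. C. Schipper. Pure strategy equilibria in symmetric two-player zero-sum games. *International Journal of Game Theory* 41(3):553–564, 2012.

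## A Full Proof of Theorems

**Lemma A.1.** *Let $\alpha=(0,\pi_{-i})$ and $\beta=(1,\pi_{-i})$. In self-play,*
$$\Delta_i=U(\alpha,\beta)=-1+q_i\,\mathbb E_{y\sim\beta}\big[\,|y|+U(\mathbf0,y)\big]. \tag{2}$$

*Proof.* Since $\pi=p_i\alpha+(1-p_i)\beta$, antisymmetry gives
$$\Delta_i=U(\alpha,\pi)-U(\beta,\pi)=(1-p_i)U(\alpha,\beta)+p_iU(\alpha,\beta)=U(\alpha,\beta).$$
Draw $x\sim\alpha$ and $y\sim\beta$ independently, so that $\mathbb E[|x|-|y|]=-1$. Because $y\ne\mathbf0$, the payoff is $|x|-|y|$ unless $x=\mathbf0$. That event has probability $q_i$ and adds $|y|+U(\mathbf0,y)$. ∎

**Proof for Theorem 1.** Call a number $L>1$ *safe* if, in self-play, $q_i\le1/L$ always implies $\Delta_i\le0$. The bracket in (2) is at most $N+\max\{C,N\epsilon\}$. Hence $K$ is safe when $N\epsilon\le C$, and $K+N\epsilon$ is always safe.

Let $L$ be safe, and suppose $q_i^0\le1/L$ for all $i$. If $p^s\le p^0$ for all $s\le t$, then $q_i^s\le1/L$ and so $\Delta_i^s\le0$, for all $i$ and all $s\le t$. Then (P1) gives $p^{t+1}\le p^t\le p^0$. By induction, $p^t\le p^0$ at all times, and therefore
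$$\pi^t(\mathbf0)\le q_1^0\le1/L\quad\text{for all }t. \tag{3}$$
Taking $L=K$ proves (a) when $N\epsilon\le C$.

For (b), take $L=K+N\epsilon=O(N^2)$. By Markov's inequality and independence,
$$\Pr\Big[\max_i q_i^0>1/L\Big]\le L\,\mathbb E\sum_i q_i^0\le LN\rho^{N-1}.$$
Outside this event, both (1) and (3) hold. This completes the proof on the whole range covered by the argument in [1].

To extend (a) to the second alternative of (H), we check that $K$ is still safe. If $q_i=0$, then $\Delta_i=-1$. Otherwise $\mathbb E_\beta|y|=1+\sum_{j\ne i}(1-p_j)\le1-\ln q_i$. Since $U(\mathbf0,y)\le C+\epsilon|y|$, identity (2) gives
$$\Delta_i+1\le q_i\big[C+(1+\epsilon)(1-\ln q_i)\big].$$
The right side increases with $q_i$ on $(0,1]$. At $q_i=1/K$, it is at most $1$ exactly when $(1+\epsilon)\ln K\le N+C$. ∎

**Proof for Proposition 2.** Use multiplicative weights, which multiplies the odds $p_i/(1-p_i)$ by $e^{\Delta_i}$ at each step and satisfies (P1) and (P2). Start every agent at $r_0=K^{-1/(N-1)}$, so that (1) holds with equality. By symmetry, the agents share a common value $p_i=r$ at each time.

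We have $U(\mathbf0,y)\ge\epsilon|y|-N\epsilon\,\mathbb I[y=\mathbf1]$ and $q_i\,\beta(\mathbf1)=(r(1-r))^{N-1}\le4^{1-N}$. So (2) gives
$$\Delta_i+1\ge(1+\epsilon)g(r)-N^24^{1-N},\qquad g(r)=r^{N-1}\big(1+(N-1)(1-r)\big).$$
The function $g$ is non-decreasing, since $g'(r)=N(N-1)r^{N-2}(1-r)$. Also $K\sim N$ and $(N-1)(1-r_0)\sim\ln N$, so $g(r_0)\sim(\ln N)/N$.

For large $N$ it follows that $\Delta_i\ge\delta/2$ whenever $r\ge r_0$. The odds therefore grow by a factor of at least $e^{\delta/2}$ at every step, and $\pi^t\to\mathbf0$. ∎

**Proof for Theorem 3.** Against $\mathbf0$, switching from action $1$ to action $0$ gains either $\epsilon$ or $C-(N-1)\epsilon\ge\epsilon$. By (P3), $S_{\mathbf0}=(0,1]^N\supseteq S_{\mathbf1}$.

Against $\mathbf1$, the switch gains $N+C-1$ if all teammates play $0$, and loses $1$ otherwise. The gap is thus $(N+C)q_i-1$. It is non-decreasing in $p$, and by (2) it is at least the self-play gap at the same policy. Start a run against $\mathbf1$ and a self-play run from the same point. If the first run has coordinatewise larger or equal $p$ up to time $t$, then it has larger or equal gaps up to time $t$. By (P2), the order persists at time $t+1$. Hence $S_{\rm SP}\subseteq S_{\mathbf1}$.

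For strictness, note that under $\beta$ we have $|y|=1$ with probability $q_i$, and the bracket in (2) then equals $1+\epsilon<N+C$. So in self-play,
$$\Delta_i+1\le(N+C)q_i-(N+C-1-\epsilon)q_i^2 .$$
The right side is below $1$ on $[0,1/(N+C)]$. By continuity, some $L\in(1,N+C)$ is safe.

Start every agent at $L^{-1/(N-1)}$. Self-play fails by (3). Against $\mathbf1$, induction with (P1) gives $p^t\ge p^0$ and $\Delta_i^t\ge(N+C)/L-1>0$ for all $t$, so (P3) gives $\pi^t\to\mathbf0$. ∎
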